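# Walk-summability and the sample complexity of the graphical lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which sparse Gaussian graphical models the graphical lasso is consistent with fewer samples than variables. Known guarantees in this regime require irrepresentability, or a very small total number of edges. We show that, for well-conditioned models of bounded degree, the answer changes abruptly when the walk-sum radius $\rho$ crosses $1$. If $\rho\le1$, which includes all attractive models, then $p^{2-\sqrt2+o(1)}$ samples suffice for operator-norm consistency. If $\rho<1/\sqrt2$, then $O(\log p)$ samples suffice. For every $\rho>1$ there are models of degree three on which $p^{1-\varepsilon}$ samples do not suffice, however the penalty is chosen. A second sharp transition occurs at diagonal dominance, where the sample complexity jumps from polylogarithmic to nearly linear.

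## 1 Introduction and main results

A positive definite $p\times p$ matrix $\Theta$ defines the *Gaussian graphical model* $N(0,\Sigma)$ with $\Sigma=\Theta^{-1}$. Its edges are the pairs $i\ne j$ with $\Theta_{ij}\neq0$. Given i.i.d. samples $x^{(1)},\dots,x^{(n)}$, let $S=\frac1n\sum_\ell x^{(\ell)}x^{(\ell)\top}$. The *graphical lasso* [1, 2, 3] is
$$\hat\Theta_\lambda=\arg\min_{\Omega\succ0}\Big\{\operatorname{tr}(S\Omega)-\log\det\Omega+\lambda\sum_{i\ne j}|\Omega_{ij}|\Big\}.\tag{1}$$
Let $\mathcal C_p(d,\kappa)$ be the set of $\Theta$ with degrees at most $d$ and eigenvalues in $[1/\kappa,\kappa]$. For fixed $d$ and $\kappa$, column-by-column methods estimate these matrices in operator norm $\|\cdot\|$ from $O(\log p)$ samples [4, 5, 6]. We study the corresponding question for (1):

> *On which parts of $\mathcal C_p(d,\kappa)$ is the graphical lasso consistent with $n\ll p$, if irrepresentability is not assumed?*

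Let $N(\Theta)$ be the matrix with zero diagonal and off-diagonal entries $|\Theta_{ij}|/\Theta_{ii}$. We use two measures of the strength of the interactions:
$$\rho(\Theta)=\text{spectral radius of }N(\Theta),\qquad\gamma(\Theta)=\text{largest row sum of }N(\Theta).$$
We always have $\rho\le\gamma$. Models with $\gamma\le1$ are diagonally dominant. Models with $\rho<1$ are called *walk-summable* [7]. They include all forests and all attractive models, that is, those with $\Theta_{ij}\le0$ for $i\neq j$.

The sample complexity $n(\Theta,\delta)$ is the least $n_0$ such that $\mathbb P\{\inf_{\lambda>0}\|\hat\Theta_\lambda-\Theta\|<\delta\}\ge1/2$ for all $n\ge n_0$. Its worst-case exponent is
$$\mathsf a(\rho)=\sup_{d,\kappa,\delta}\ \limsup_{p\to\infty}\ \sup\Big\{\frac{\log n(\Theta,\delta)}{\log p}:\ \Theta\in\mathcal C_p(d,\kappa),\ \rho(\Theta)\le\rho\Big\}.$$
This definition allows oracle tuning, but our upper bounds hold for the usual choice $\lambda\asymp\sqrt{\log p/n}$. Our main result is
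$$\begin{cases}\mathsf a(\rho)=0&\text{if }\rho\le1/\sqrt2,\\ \mathsf a(\rho)\le(2-\sqrt2)\log_2(2\rho^2)<0.586&\text{if }1/\sqrt2<\rho\le1,\\ \mathsf a(\rho)=1&\text{if }\rho>1.\end{cases}\tag{2}$$
Thus $\rho=1$ is the exact boundary for consistency with polynomially fewer samples than variables.

### 1.1 A toy example

The following informal example is not used in the proofs. Take $m$ independent pairs $(x_i,y_i)$, each with covariance $c>0$. Let $x$ and $y$ be noisy copies of $w\sum_ix_i$ and $w\sum_iy_i$. They are not adjacent, but $m$ parallel paths give them covariance $mw^2c$.

The estimator shrinks the covariance on every selected edge by $\lambda$, and must keep all other covariances within $\lambda$ of the data. Shrinking each $c$, with everything else fixed, moves the covariance of $x$ and $y$ by $mw^2\lambda$. When $mw^2$ is large the estimator has to compensate, for instance by a false edge between $x$ and $y$.

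One false edge of weight $O(\lambda)$ is harmless for estimation. However, its covariance is also biased by $\lambda$, so it can serve as the middle link in a new group of parallel paths. The issue is how much error such a cascade can concentrate in one place.

### 1.2 Outline of the paper

Section 2 states two upper bounds and a lower bound. Section 3 proves them, and the Appendix contains the construction used for the lower bound.

The main upper bound rests on an entrywise estimate for the inverse of a Kronecker product plus an *arbitrary* nonnegative diagonal operator. It therefore needs no information about which false edges are selected.

We do not determine $\mathsf a(\rho)$ for $1/\sqrt2<\rho\le1$, and do not know whether it is positive there. The lower bound is asymptotic, with large constants. It concerns (1) as written, without standardization of the variables.

### 1.3 Further related work

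Rothman, Bickel, Levina and Zhu [8] bound the error of (1) by $O(\sqrt{(p+s)\log p/n})$, where $s$ is the number of edges. For a correlation-based variant they remove the term $p$ in operator norm. On a connected graph both bounds need $n\gg p\log p$.

Ravikumar, Wainwright, Raskutti and Yu [9] obtain the rate $d\sqrt{\log p/n}$ under irrepresentability and bounds on the row sums of $\Sigma$ and of an inverse Hessian. Janková and van de Geer [10, Section 1.3] point out that no comparable theory is available without irrepresentability. The rate $d\sqrt{\log p/n}$ is the minimax benchmark [11]. Walk-summable models can be learned by other algorithms [12, 13], and [13] reports numerical failures of (1) on ill-conditioned examples.

Meinshausen [14] showed that (1) can select a false edge for all sample sizes. Bento and Montanari [15] showed that many weak parallel paths have this effect on $\ell_1$-regularized logistic regression. Each step of our cascade uses that effect. These examples concern exact support recovery and do not rule out consistent estimation.

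Our proofs use several standard devices: conjugation by weights in the manner of Combes and Thomas [16], the IMS localization formula [17], and the entropy of a random walk. Building a primal-dual witness by Brouwer's theorem follows [9].

## 2 Results

Write $|X|_{\max}$ for the largest absolute entry of $X$. By Bernstein's inequality there is a numerical constant $K_0$ such that, for $n\ge\log p$, with probability at least $1-1/p$,
$$|S_{ij}-\Sigma_{ij}|\le K_0\sqrt{\Sigma_{ii}\Sigma_{jj}\log p/n}\quad\text{for all }i,j.\tag{3}$$
On this event, $\lambda=2K_0\kappa\sqrt{\log p/n}$ satisfies $|S-\Sigma|_{\max}\le\lambda/2$. Throughout, $p\ge3$ and $d\geq 1$.

### 2.1 Walk-summable models

**Theorem 2.1.** *Let $0<\rho\le1$, and let $\beta\ge0$ satisfy $\beta>(1-1/\sqrt2)\log_2(2\rho^2)$. There exist $c,C>0$, depending only on $\rho,\beta,\kappa$, with the following property. If $\Theta\in\mathcal C_p(d,\kappa)$, $\rho(\Theta)\le\rho$, $|S-\Sigma|_{\max}\le\lambda/2$ and $\lambda dp^\beta\le c$, then*
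$$\|\hat\Theta_\lambda-\Theta\|\le C\lambda d\,p^\beta.$$

Hence $O(d^2p^{2\beta}\log p)$ samples give any fixed accuracy. For $\rho<1/\sqrt2$ we may take $\beta=0$. This yields the rate $d\sqrt{\log p/n}$ with no incoherence assumption and no bound on row sums.

### 2.2 Diagonally dominant models

**Theorem 2.2.** *There exist $c,C>0$, depending only on $d,\kappa$, with the following property. Let $\Theta\in\mathcal C_p(d,\kappa)$ have $\gamma(\Theta)\le1$, and put $\Lambda=\min\{(1-\gamma(\Theta))^{-1},\log p\}$. If $|S-\Sigma|_{\max}\le\lambda/2$ and $\lambda\Lambda\le c$, then $\|\hat\Theta_\lambda-\Theta\|\le C\lambda\Lambda$.*

So $O(\log p)$ samples suffice for fixed $\gamma<1$, and $O(\log^3p)$ suffice at $\gamma=1$.

### 2.3 Beyond the thresholds

**Theorem 2.3.** *For every $\gamma>1$ and $\varepsilon\in(0,1)$ there exist $\kappa,\delta>0$ with the following property. For all large $p$ there is $\Theta\in\mathcal C_p(3,\kappa)$ with $\rho(\Theta)\le\gamma(\Theta)\le\gamma$ such that, uniformly over $\log p\le n\le p^{1-\varepsilon}$,*
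$$\mathbb P\Big\{\inf_{\lambda>0}\|\hat\Theta_\lambda-\Theta\|\ge\delta\Big\}\to1.$$

Thus the constant $1$ cannot be increased in either Theorem 2.1 or Theorem 2.2.

For $n\ge C(\kappa,\delta)p$, the matrix $S^{-1}=\lim_{\lambda\to0}\hat\Theta_\lambda$ is within $\delta/2$ of $\Theta$ with high probability. So $\mathsf a(\rho)\le1$ for all $\rho$. Together with Theorems 2.1 and 2.3, this proves (2).

## 3 Proofs

### 3.1 Notation and preliminary remarks

We write $|X|$ for the entrywise absolute value, $\circ$ for the entrywise product, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The largest absolute row and column sums are $\|X\|_\infty$ and $\|X\|_1$, so that $|AXB|_{\max}\le\|A\|_\infty|X|_{\max}\|B\|_1$. For a set $T$ of index pairs, $X_T$ agrees with $X$ on $T$ and vanishes elsewhere. Constants $c,C$ may change from line to line.

The minimizer in (1) exists and is unique when $S\succeq0$ has positive diagonal [9]. With $W=\hat\Theta^{-1}$, it is characterized by
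$$W_{ii}=S_{ii},\qquad W_{ij}-S_{ij}\in\lambda\,\partial|\hat\Theta_{ij}|\quad(i\ne j).\tag{4}$$
Put $\Delta=\hat\Theta-\Theta$ and $U=W-\Sigma$, and let $\mathcal S$ be the support of $\Theta$, including the diagonal. Then
$$\Delta=-\hat\Theta U\Theta=-\Theta U\hat\Theta.\tag{5}$$
If $|S-\Sigma|_{\max}\le\lambda/2$, then (4) gives
$$|U|_{\max}\le\tfrac32\lambda,\qquad\Delta_{ij}U_{ij}\ge\tfrac\lambda2|\Delta_{ij}|\quad\text{for }(i,j)\notin\mathcal S.\tag{6}$$

### 3.2 Proof of Theorem 2.1

Decreasing $\beta$ strengthens the claim. So we assume $\beta<1$, and $\beta\le1-1/\sqrt2$ if $\rho<1$. Set $\theta=1-\beta$.

Let $\zeta>0$ be a small constant, fixed in the next lemma, and let $\varrho=\rho+2\zeta$. Call a symmetric matrix $A$ *admissible* if its eigenvalues lie in $[1/(2\kappa),2\kappa]$ and $\rho(A)\le\rho+\zeta$. Such a matrix has $\||A|\|\le C$. We need two auxiliary results.

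**Lemma 3.1.** *There exist $\zeta,c_0>0$ such that the following holds. Let $A$ be admissible, and let $u,v$ be positive vectors with $N(A)u\le\varrho u$ and $N(A)v\le\varrho v$. Put $w_i=(u_i/v_i)^\theta$, and write the matrix $\big(A_{ij}\sqrt{w_i/w_j}\big)$ as $A_1+\mathrm iA_2$ with $A_1,A_2$ Hermitian. Then $A_1\pm A_2\succeq c_0I$.*

**Lemma 3.2.** *Let $A,A'$ be admissible, let $T$ be any set of index pairs, and let $V$ be entrywise nonnegative. On matrices supported on $T$, not necessarily symmetric, define*
$$\mathcal LX=(AXA')_T+V\circ X.$$
*For any positive unit vectors $z,z'$ there are nonnegative vectors $f,f'$, of Euclidean norm at most $Cp^{\beta/2}$, such that entrywise*
$$|\mathcal LF|\le zz'^\top\quad\Longrightarrow\quad|F|\le ff'^\top.$$

*Proof (Theorem 2.1).* There is a constant $\delta_0>0$ such that $\hat\Theta$ is admissible whenever $\||\Delta|\|\le\delta_0$. Assume this bound for the moment.

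Let $T=\mathcal S^c$ and $X=U_T$. By (6), $\Delta_T=V\circ X$ for some $V\ge0$. With $A=\hat\Theta$ and $A'=\Theta$, equation (5) becomes
$$\mathcal LX=-(\hat\Theta U_{\mathcal S}\Theta)_T.$$
The operator $\mathcal L$ is self-adjoint and positive definite. Given positive unit vectors $z,z'$, let $F=\mathcal L^{-1}(\operatorname{sign}(X)\circ zz'^\top)$. Since $\||U_{\mathcal S}|\|\le\frac32\lambda(d+1)$, Lemma 3.2 gives
$$z^\top|X|z'=\langle\mathcal LF,X\rangle=\langle F,\mathcal LX\rangle\le f^\top|\hat\Theta||U_{\mathcal S}||\Theta|f'\le C\lambda dp^\beta.$$
Taking the supremum over $z,z'$ yields $\||U|\|\le C\lambda dp^\beta$. By (5), we have shown
$$\||\Delta|\|\le\delta_0\quad\Longrightarrow\quad\||\Delta|\|\le C\lambda dp^\beta.\tag{7}$$
Choose $c$ so that the right side is at most $\delta_0/2$ and $\lambda\le1/\kappa$.

Now replace $(S,\lambda)$ by $(\Sigma+t(S-\Sigma),t\lambda)$ for $t\in[0,1]$. The objective in (1) is at least $\operatorname{tr}\Omega/(2\kappa)-\log\det\Omega$. Hence the minimizers stay in a compact set of positive definite matrices, and by uniqueness they depend continuously on $t$. At $t=0$ we have $\Delta=0$, and (7) holds for every $t$. So $\||\Delta|\|$ never reaches $\delta_0$, and the conclusion of (7) holds at $t=1$. ∎

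#### 3.2.1 Proofs of auxiliary lemmas

*Proof (Lemma 3.1).* We first find $t,q\ge0$ such that
$$(\cosh\theta\psi-t)^2+\sinh^2\theta\psi\le q^2\cosh^2\psi\quad\text{for all }\psi\in\mathbb R.\tag{8}$$
We use the inequality $|\sinh a\psi|\le a|\sinh\psi|$ for $a\in[0,1]$.

Suppose $\rho<1$. Write $\theta=s+(1-s)/\sqrt2$ with $s\in[0,1]$. The assumption on $\beta$ says that $2^s\rho^2<1$. We have $\cosh2\psi\le2\cosh^2\psi$ and $\cosh\sqrt2\psi=1+2\sinh^2(\psi/\sqrt2)\le\cosh^2\psi$. Since $\cosh$ is log-convex, $\cosh2\theta\psi\le2^s\cosh^2\psi$. This is (8) with $t=0$ and $q=2^{s/2}$, and here $q\rho<1$.

Suppose $\rho=1$, so that $\theta<1/\sqrt2$. Take $q=\sqrt2\theta$ and $t=1-q>0$. The left side of (8) is at most $(1-t)^2+2\sinh^2\theta\psi\le q^2\cosh^2\psi$.

In both cases we can choose $\zeta,c_0>0$ such that every admissible $A$ satisfies
$$tA+(1-t-q\varrho)\operatorname{diag}(A)\succeq c_0I.\tag{9}$$

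Put $\psi_{ij}=\frac12\log\frac{u_iv_j}{v_iu_j}$. The Hermitian matrix $P=A_1\pm A_2-tA$ has diagonal entries $(1-t)A_{ii}$ and off-diagonal entries
$$P_{ij}=A_{ij}(\cosh\theta\psi_{ij}-t\mp\mathrm i\sinh\theta\psi_{ij}).$$
With $g_i=\sqrt{u_iv_i}$, inequality (8) gives
$$\sum_{j\ne i}|P_{ij}|\frac{g_j}{g_i}\le\frac q2\sum_{j\ne i}|A_{ij}|\Big(\frac{u_j}{u_i}+\frac{v_j}{v_i}\Big)\le q\varrho A_{ii}.$$
Since $2|x_i||x_j|\le|x_i|^2g_j/g_i+|x_j|^2g_i/g_j$, it follows that $P\succeq(1-t-q\varrho)\operatorname{diag}(A)$. Now apply (9). ∎

*Proof (Lemma 3.2).* Let $\Gamma=\sum_{m\ge0}(N(A)/\varrho)^m$. Then $\Gamma\ge I$ entrywise, and $N(A)\Gamma y\le\varrho\Gamma y$ for every $y\ge0$. Also $\|\Gamma\|\le C$, because conjugation by $\operatorname{diag}(A)^{1/2}$ turns $N(A)$ into a symmetric matrix of norm at most $\varrho-\zeta$. Put $v=\Gamma z$ and $a=\Gamma^\top v$. Then $z\le v\le a$ and $\|a\|_2\le C$.

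Fix an entry $(k,l)$. Let $u=\Gamma(e_k+\epsilon z)$ with $\epsilon>0$, and $w_i=(u_i/v_i)^\theta$. Then $w_k\ge a_k^{-\theta}$. By Hölder's inequality, for $\epsilon$ small enough,
$$\sum_iz_i^2w_i\le\sum_i(v_i^2)^{1-\theta}(u_iv_i)^\theta\le\|v\|_2^{2(1-\theta)}\langle u,v\rangle^\theta\le Ca_k^\theta.\tag{10}$$
Define $a',w'$ in the same way from $A',z',l$.

The Hermitian part of $(A_1+\mathrm iA_2)\otimes(A_1'+\mathrm iA_2')$ is
$$A_1\otimes A_1'-A_2\otimes A_2'=\tfrac12(A_1+A_2)\otimes(A_1'-A_2')+\tfrac12(A_1-A_2)\otimes(A_1'+A_2').$$
By Lemma 3.1 it is at least $c_0^2I$. Apply this to the vector with entries $\sqrt{w_iw_j'}\,F_{ij}$. Since $F$ is supported on $T$ and $V\ge0$,
$$c_0^2\sum_{ij}w_iw_j'F_{ij}^2\le\sum_{ij}w_iw_j'F_{ij}(AFA')_{ij}\le\sum_{ij}w_iw_j'F_{ij}(\mathcal LF)_{ij}.$$
Cauchy–Schwarz and (10) now give $w_kw_l'F_{kl}^2\le C(a_ka_l')^\theta$. Hence $|F_{kl}|\le C(a_ka'_l)^\theta$.

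The vectors $a,a'$ do not depend on $(k,l)$, and $\sum_ka_k^{2\theta}\le p^{1-\theta}\|a\|_2^{2\theta}\le Cp^\beta$. So we can take $f_k=Ca_k^\theta$ and $f_l'=(a_l')^\theta$. ∎

### 3.3 Proof of Theorem 2.2

Let $G=U\hat\Theta U\succeq0$, $g_i=G_{ii}$ and $\bar g=\max_ig_i$. By (5),
$$\Theta G=-\Delta U,\qquad\Delta=\Theta(G-U)\Theta.$$
The second identity gives $|\Delta|_{\max}\le C(\lambda+\bar g)$. The first, together with (6), gives for every $i$
$$(\Theta G)_{ii}+\frac\lambda2\sum_j|\Delta_{ij}|\le2\lambda(d+1)|\Delta|_{\max}\le s,\qquad s:=C\lambda(\lambda+\bar g).\tag{11}$$

We claim that $\bar g\le C\Lambda s$. For $\lambda\Lambda$ small this implies $\bar g\le C\Lambda\lambda^2$. Since $|(\Theta G)_{ii}|\le C\bar g$, inequality (11) then gives $\|\Delta\|\le\|\Delta\|_\infty\le C\Lambda\lambda$, as required.

To prove the claim, choose $i_0$ with $g_{i_0}=\bar g$. At $i_0$, (11) gives $(1-\gamma(\Theta))\bar g\le\kappa s$. It remains to show that $\bar g\le Cs\log p$.

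Let $\mathsf L$ be the graph Laplacian with edge weights $|\Theta_{ij}|$. Diagonal dominance and $|G_{ij}|\le(g_i+g_j)/2$ imply
$$(\mathsf Lg)_i\le2(\Theta G)_{ii}\le2s.$$
So the probability vector $\mu_t=e^{-t\mathsf L}e_{i_0}$ satisfies $\langle\mu_t,g\rangle\ge\bar g-2st$.

Put $f=\sqrt{\mu_t}$. Because $(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2$, the entropy of $\mu_t$ increases at rate at least $4f^\top\mathsf Lf$. The entropy never exceeds $\log p$. Hence some $t\le\kappa\log p$ has $f^\top\mathsf Lf\le1/(4\kappa)$. For this $t$, since $\Theta\succeq I/\kappa$ and $G\circ ff^\top\succeq0$,
$$\frac{\langle\mu_t,g\rangle}\kappa\le\sum_{ij}\Theta_{ij}G_{ij}f_if_j=\sum_if_i^2(\Theta G)_{ii}-\sum_{i<j}\Theta_{ij}G_{ij}(f_i-f_j)^2\le s+\frac{\bar g}{4\kappa}.$$
Thus $\frac34\bar g\le\kappa s(1+2\log p)$. ∎

### 3.4 Proof of Theorem 2.3

We couple two models, on index sets $L$ and $R$, by weak edges. The next definition describes a cascade of false edges between them.

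**Definition 3.3.** A *$(K,\mu)$-amplifier* consists of covariance matrices $\Sigma_L=\Theta_L^{-1}$ and $\Sigma_R=\Theta_R^{-1}$, sets $T_0\subset T\subset L\times R$, and a matrix $\mathsf M$ with entries $\pm1$ on $T$ and $0$ elsewhere. They must satisfy the following conditions.

* **(A1)** The four matrices $\Sigma_L,\Theta_L,\Sigma_R,\Theta_R$ have $\|\cdot\|_\infty\le K$, and $T$ has at most $K$ entries in each column.
* **(A2)** The map $\mathcal MX=(\Sigma_LX\Sigma_R)_T$, on matrices supported on $T$, has an inverse of norm at most $K$ with respect to $|\cdot|_{\max}$. The matrix $Y=-\mathcal M^{-1}\mathsf M$ satisfies $\mathsf M_{ij}Y_{ij}\ge1/2$ on $T\setminus T_0$, and $|\Sigma_LY\Sigma_R|\le1-\mu$ off $T$.
* **(A3)** There is a symmetric set $T_R\supseteq\operatorname{supp}\Theta_R$, with at most $K$ entries per row, and a linear map $\mathcal D$ on symmetric matrices supported on $T_R$, such that $\Sigma_R\mathcal D(V)\Sigma_R$ equals $V$ on $T_R$ and is bounded in absolute value by $|V|_{\max}/2$ off $T_R$.

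For $A,Q\succ0$ and any $B$, write
$$\Omega(A,B,Q)=\begin{pmatrix}A^{-1}+BQ^{-1}B^\top&B\\B^\top&Q\end{pmatrix}=\begin{pmatrix}A&-ABQ^{-1}\\-Q^{-1}B^\top A&Q^{-1}+Q^{-1}B^\top ABQ^{-1}\end{pmatrix}^{-1}.\tag{12}$$

**Lemma 3.4.** *Given $K\ge1$ and $\mu\in(0,1)$, for every small enough $\tau>0$ there exist $\eta\in(0,1/2)$ and $\lambda_0>0$ such that the following holds for every $(K,\mu)$-amplifier. Let $B_0=\tau\mathsf M_{T_0}$ and $\Theta=\Omega(\Sigma_L,B_0,\Theta_R)$. If $\lambda\le\lambda_0$ and $|S-\Sigma|_{\max}\le\eta\lambda$, then $|\hat\Theta_{ij}|\ge\lambda/4$ on $T\setminus T_0$.*

**Lemma 3.5.** *For every $\gamma>1$ and $\varepsilon\in(0,1)$ there exist $K$, $\mu$ and $r>1$ such that, for every $H\ge1$, there is a $(K,\mu)$-amplifier with these properties:*

1. *It has at most $Kr^H$ variables, each of variance at most $1$.*
2. *Some row contains at least $r^{(1-\varepsilon/2)H}$ entries of $T\setminus T_0$.*
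3. *$\Theta_L$ and $\Theta_R$ have degrees at most $3$, and $\gamma(\Theta_L),\gamma(\Theta_R)\le(1+\gamma)/2$.*
4. *$T_0$ is a matching between vertices of degree one. Its right endpoints are independent with variance $1$ under $\Sigma_R$.*

Lemma 3.4 is proved below, and Lemma 3.5 in the Appendix.

*Proof (Theorem 2.3).* Take the largest $H$ with $Kr^H\le p/2$, and form the model of Lemma 3.4. By property 4, $B_0\Sigma_RB_0^\top$ is diagonal, so the degrees are still at most $3$. For small $\tau$, this model has $\gamma(\cdot)\le\gamma$ and variances at most $2$. By (12) and (A1), its eigenvalues are bounded above and below independently of $p$.

Bring the dimension up to $p$ by adding at least $p/2$ independent $N(0,\varsigma^2)$ variables. Put
$$\lambda_*=\tfrac14\varsigma^2\sqrt{\varepsilon\log p/n}.$$
Choose the constant $\varsigma$ so large that (3) implies two bounds: $|S-\Sigma|\le\eta\lambda_*$ within the amplifier, and $|S|\le\lambda_*$ between the amplifier and the added variables. This fixes $\kappa$. We work on the event (3) and consider three ranges of $\lambda$.

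*Case $\lambda\le\lambda_*$.* Fix an added variable $i$. With probability tending to one, $S_{ii}\ge\varsigma^2/2$. Condition on the samples of this variable. The entries $S_{ij}$ for the other added variables $j$ are then i.i.d. $N(0,\varsigma^2S_{ii}/n)$. Each exceeds $2\lambda_*$ in absolute value with probability at least
$$\mathbb P\big\{|N(0,1)|>\sqrt{(\varepsilon/2)\log p}\big\}\ge p^{-\varepsilon/2}.$$
With probability tending to one, at least $p^{1-\varepsilon/2}/8$ of them do so. For all $\lambda\le\lambda_*$, (4) then gives $\|W\|^2\ge\lambda_*^2p^{1-\varepsilon/2}/8\to\infty$. So the smallest eigenvalue of $\hat\Theta$ tends to zero, and $\|\Delta\|\ge1/(2\kappa)$.

*Case $\lambda_*<\lambda\le\lambda_0$.* By (4), the estimator is the direct sum of the estimators for the amplifier and for the added variables. Since $\Theta$ vanishes on $T\setminus T_0$, Lemma 3.4 and property 2 give
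$$\|\Delta\|^2\ge c\lambda_*^2p^{1-\varepsilon/2}\to\infty.$$

*Case $\lambda>\max(\lambda_*,\lambda_0)$.* Take $(i,j)\in T_0$. If $\hat\Theta_{ij}=0$, then $\|\Delta\|\ge\tau$. Otherwise $|U_{ij}|\ge\lambda_0/2$ by (4). Since $\|\Delta\|\le1/(2\kappa)$ implies $\|U\|\le2\kappa^2\|\Delta\|$, the error is again bounded below by a constant. ∎

#### 3.4.1 Proof of Lemma 3.4

Let $A=W_{LL}$ be the upper left block of the actual solution. We use only that $A\succ0$ and $|A-\Sigma_L|_{\max}\le2\lambda$. Constants $C$ depend only on $K$.

Put $\xi=\min\{1/4,\mu/(2K^2)\}$. Consider the compact convex set of triples $(X,D,Z)$ such that:

* $X$ is supported on $T$, and $|X|_{\max}\le\xi\lambda$;
* $D$ is symmetric and supported on $T_R$, and $|D|_{\max}\le2K^2\lambda$;
* $Z$ is symmetric with zero diagonal and supported on $T_R$, and $|Z|_{\max}\le1$.

Set $B=B_0+\lambda Y+X$, $Q=\Theta_R+D$ and $W'=\Omega(A,B,Q)^{-1}$. For small $\lambda$ we have $Q\succ0$. By (A1) and the Neumann series,
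$$\|B\|_1\le C(\tau+\lambda),\qquad\|B-B_0\|_1\le C\lambda,$$
$$\|Q^{-1}-\Sigma_R\|_1\le C\lambda,\qquad\|Q^{-1}-\Sigma_R+\Sigma_RD\Sigma_R\|_1\le C\lambda^2.$$
Write $E=S-\Sigma$. By (12),
$$(W'-S)_{LR}=-\Sigma_L(\lambda Y+X)\Sigma_R+R_1,\qquad(W'-S)_{RR}=-\Sigma_RD\Sigma_R+R_2,$$
where
$$\begin{aligned}R_1&=-(A-\Sigma_L)BQ^{-1}-\Sigma_LB(Q^{-1}-\Sigma_R)-E_{LR},\\R_2&=(Q^{-1}-\Sigma_R+\Sigma_RD\Sigma_R)+(BQ^{-1})^\top A(BQ^{-1})-(B_0\Sigma_R)^\top\Sigma_L(B_0\Sigma_R)-E_{RR}.\end{aligned}$$
The preceding bounds give $|R_1|_{\max},|R_2|_{\max}\le\omega\lambda$ with $\omega=C(\tau+\eta+\lambda_0)$. Only column sums of $B$ enter, so the long rows of $T$ cause no loss. Choose the constants so that $\omega\le\min\{\xi/K,\mu/2,1/3\}$ and $(K+1)\lambda_0<\tau$.

Consider the continuous map
$$X\mapsto\mathcal M^{-1}(R_1)_T,\qquad D\mapsto\mathcal D\big((R_2)_{T_R}-\lambda Z\big),\qquad Z_{ij}\mapsto\operatorname{clip}_{[-1,1]}(Z_{ij}+Q_{ij})\quad(i\ne j).$$
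It preserves the set, because (A1) and (A3) give $|\mathcal D(V)|_{\max}\le K^2|V|_{\max}$. By Brouwer's theorem it has a fixed point. At that point:

* On $T$, $W'-S=\lambda\mathsf M$ and $\operatorname{sign}B=\mathsf M$. Moreover $|B_{ij}|\ge\lambda/4$ on $T\setminus T_0$.
* On the rest of $L\times R$, $B=0$ and $|W'-S|\le(1-\mu+K^2\xi+\omega)\lambda\le\lambda$.
* On $T_R$, $W'-S=\lambda Z$, and $Z_{ij}\in\partial|Q_{ij}|$ for $i\ne j$.
* On the rest of $R\times R$, $Q=0$ and $|W'-S|\le(\frac{1+\omega}2+\omega)\lambda\le\lambda$.

So $W'$ satisfies (4) outside $L\times L$, and agrees with $W$ on $L\times L$. Monotonicity of the subdifferential gives
$$\langle W-W',W^{-1}-W'^{-1}\rangle\ge0.$$
The left side equals $\sum_i(2-\nu_i-1/\nu_i)$, where $\nu_i>0$ are the eigenvalues of $W^{-1}W'$. Hence all $\nu_i=1$. Therefore $W=W'$ and $\hat\Theta_{LR}=B$. ∎

## Appendix: Construction of the amplifier

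We prove Lemma 3.5. We first obtain (A2) for models of large constant degree, then reduce the degree and the row sums, and finally verify (A3). No constant depends on $H$.

### A.1 A sign matrix

For an integer $k\ge7$, set
$$\alpha=\tfrac1{32},\qquad b=4^{2k+1},\qquad r=\tfrac34b,\qquad g=4^{2k-12}.$$
Then $\alpha^2\sqrt{b/g}=8$. Fix $k$ so large that $g\ge r^{1-\varepsilon/2}$.

Index the coordinates of $\mathbb R^b$ by $\omega\in\mathbb F_4^{2k+1}$, and let $q(\omega)=\omega_{2k+1}+\sum_{i\le k}\omega_i\omega_{k+i}$. Put $M_{\omega\omega'}=-1$ if $q(\omega+\omega')=0$, and $M_{\omega\omega'}=1$ otherwise. Let $J$ be the all-ones matrix. Then $M_0=M-J/2$ has entries $-\frac12\sum_{t\ne0}(-1)^{\operatorname{Tr}(tq(\omega+\omega'))}$.

The characters $(-1)^{\operatorname{Tr}(\nu\cdot\omega)}$ diagonalize $M_0$. For $t\ne0$ and any $\nu_1,\nu_2$,
$$\sum_{x,y\in\mathbb F_4}(-1)^{\operatorname{Tr}(txy+\nu_1x+\nu_2y)}=\pm4.$$
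So the eigenvalue is $\pm2\cdot4^k=\pm\sqrt b$ if $\nu_{2k+1}\ne0$, and $0$ otherwise. Therefore
$$M=\tfrac12J+M_0,\qquad M_0=\sqrt b\sum_{c=1}^rv_cw_c^\top,\tag{13}$$
where the $v_c$ are the normalized characters with $\nu_{2k+1}\ne0$, and $w_c=\pm v_c$.

Let $u=\mathbf 1/\sqrt b$. For $a\in\mathbb F_4^{2k-12}$ let
$$u_a(\omega)=b^{-1/2}\prod_{i\le2k-12}\big(1-2\cdot1_{\{\omega_i=a_i\}}\big).$$
These $g$ vectors are orthonormal, and $\sum_au_a=\sqrt g\,u$. They do not depend on $\omega_{2k+1}$, so they are orthogonal to every $v_c$. All of $u,u_a,v_c,w_c$ have entries $\pm b^{-1/2}$.

### A.2 Two graphs

We call the vertices of the following graphs *cells*. The left graph is the complete $r$-ary tree with leaves at level $0$ and root at level $H$.

For the right graph, start from the pairs $(x,\iota)$, where $x$ is a left cell at level $t$ and $\iota\in[g]^t$. Join $(x,\iota)$ to $(\operatorname{parent}(x),\iota a)$ for each $a\in[g]$. This graph is bipartite and has degrees at most $b$. Color its edges with $n_0=n_0(b)$ colors so that the edges of any cycle of length at most $6$ have distinct colors.

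Now replace each vertex by $m_0=2^{n_0}$ copies, indexed by $\mathbb F_2^{n_0}$, and let an edge of color $i$ flip the $i$th bit. The result is the right graph. A cycle of length at most $6$ in it would project to a closed non-backtracking walk of length $4$ or $6$, which is a cycle. Its colors are distinct, so the flips cannot cancel. Hence the right graph has girth greater than $6$.

Let $\pi$ be the projection to the left tree. A left cell at level $t$ has $m_0g^t$ preimages. A right cell $y$ has one child over each child of $\pi(y)$. Unless it is at level $H$, it has $g$ parents, labeled by $a$.

### A.3 The cascade

Each cell carries $b$ variables, except that left leaves carry $b'=m_0b$. A cell $x$ has a unit vector $\varphi_{xx'}$, called a *port*, for each neighbor $x'$:

* A left cell uses $v_c$ toward its $c$th child, and the constant positive unit vector toward its parent.
* A right cell uses $w_c$ toward its $c$th child, and $u_a$ toward its $a$th parent.

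The ports of a cell are orthonormal. In each graph, give every cell covariance $I$, and give adjacent cells cross-covariance $\alpha\varphi_{xx'}\varphi_{x'x}^\top$. All other covariances are zero. Finally, multiply the variables in the left leaves by $\sigma=2/\sqrt{bb'}$. Call the resulting covariance matrices $\Sigma_L^0$ and $\Sigma_R^0$.

For each right cell $y$ at level at least $1$, put the block $\pi(y)\times y$ in $T$, with signs $M$. Match the $b'$ variables of each left leaf with those of its $m_0$ preimages. These matchings form $T_0$, with signs $+1$. A row in the root cell contains $bm_0g^H$ entries of $T\setminus T_0$, which gives property 2.

**Solving $\mathcal MY=-\mathsf M$.** Let $Y_y$ be the part of $Y$ in the columns of $y$. It is a $b\times b$ matrix at levels at least $1$, and a vector in $\mathbb R^b$ at level $0$. Multiply the level-$0$ unknowns by $\sigma$, and divide the level-$0$ equations by $\sigma$. The map $\mathcal M$ then takes the form
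$$(\mathcal MY)_y=Y_y+\sum_{y'\sim y}\chi_{yy'}\langle\Phi_{y'y},Y_{y'}\rangle\Phi_{yy'}.$$
Here $\Phi_{yy'}=v_cw_c^\top$ if $y'$ is the $c$th child of $y$. If $y'$ is the $a$th parent, then $\Phi_{yy'}=uu_a^\top$, except that $\Phi_{yy'}=u_a$ at level $0$. The coefficient is $\chi=\alpha^2/\sqrt{b'}$ on edges meeting level $0$, and $\chi=\alpha^2$ on all others. The rescaled signs are $m_y=\mathbf 1/\sigma$ at level $0$, and $m_y=M$ elsewhere.

For each $y$, the $\Phi_{yy'}$ are orthonormal. So $\mathcal M$ is a direct sum of an identity and of blocks $\left(\begin{smallmatrix}1&\chi\\\chi&1\end{smallmatrix}\right)$, and for any $m$,
$$(\mathcal M^{-1}m)_y=m_y+\sum_{y'\sim y}\frac{\chi^2\langle\Phi_{yy'},m_y\rangle-\chi\langle\Phi_{y'y},m_{y'}\rangle}{1-\chi^2}\,\Phi_{yy'}.\tag{14}$$
This formula is local, so $\mathcal M^{-1}$ is bounded with respect to $|\cdot|_{\max}$.

If $y'$ is a child of $y$, then (13) and the choices of $g$ and $\sigma$ give
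$$\langle\Phi_{yy'},m_y\rangle=\sqrt b,\qquad\chi\langle\Phi_{y'y},m_{y'}\rangle=\frac{\alpha^2b}{2\sqrt g}=4\sqrt b.$$
Substituting in (14), at levels at least $1$ we obtain
$$Y_y=-M+hM_0-h'J,\qquad h=\frac{4-\chi^2}{1-\chi^2},\qquad h'=\frac{3\alpha^4}{8(1-\alpha^4)}.$$
Here $\chi$ is the coefficient toward the children, and $h'$ is replaced by $0$ at level $H$. In particular $h\in[4,4.01]$ and $h'\in[0,0.01]$.

The entries of $M_0$ are $1/2$ where $M=1$, and $-3/2$ where $M=-1$. So $Y_y$ has the sign pattern $M$, and its entries have absolute values in $[1/2,6]$.

After undoing the rescaling, the entries of $Y$ on $T_0$ equal $-(1+h_0)/\sigma^2$. Here $h_0=(\chi^2-\chi\sigma\sqrt g)/(1-\chi^2)$, so $|h_0|\le0.01$.

**Entries outside $T$.** The contribution of $Y_{T_0}$ to $\Sigma_L^0Y\Sigma_R^0$ outside $T$ lies in two kinds of blocks. Between left level $1$ and right level $0$, its entries are at most $(1+h_0)\alpha/2$ in absolute value. Between left level $0$ and right level $1$, they are at most $(1+h_0)\alpha/b$. Both bounds are below $\alpha$.

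For the remaining contribution, let $X=Y_{T\setminus T_0}\Sigma_R^0$. Its rows in left leaves vanish. The block $X_{xy}$ can be nonzero only in three cases.

* If $x=\pi(y)$, its entries are bounded by $6$.
* If $x$ is a child of $\pi(y)$, one child of $y$ contributes, and the entries are bounded by $6\alpha$.
* If $\pi(y)$ is the $c$th child of $x$, the $g$ parents $y^a$ of $y$ contribute
$$\alpha\sum_aY_{y^a}w_cu_a^\top=\alpha(h-1)\sqrt{bg}\,v_cu^\top.$$
Its entries are bounded by $\alpha(h-1)\sqrt{g/b}\le\alpha$.

Consider a block $(x,y)$ that is not contained in $T$. Since the left graph is a tree, at most one neighbor $x'$ of $x$ has $X_{x'y}\ne0$. For that neighbor, $\|(\Sigma_L^0)_{xx'}\|_\infty\le\alpha$. So the entries of $(\Sigma_L^0X)_{xy}$ are bounded by $12\alpha$. Altogether,
$$|\Sigma_L^0Y\Sigma_R^0|\le13\alpha<\tfrac12\quad\text{off }T,\qquad|\Sigma_L^0Y\Sigma_R^0|=1\quad\text{on }T.\tag{15}$$

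### A.4 Degree three and row sums close to one

Fix $1<\gamma'<(1+\gamma)/2$. For a cell of dimension $n_x\in\{b,b'\}$, choose $O\in SO(n_x)$ whose columns include the ports. This is possible because there are fewer than $n_x$ ports.

Choose a sequence $(s_t,O_t)_{t=0}^\ell$ from $(1,O)$ to $(1/(2\sqrt{n_x}),I)$, in two phases.

* In the first phase, $O_t=O$ and $s_t$ strictly decreases, with $s_t/s_{t+1}\le\gamma'$.
* In the second phase, $s_t$ is constant. Each $O_{t+1}O_t^\top$ is either the identity or a rotation of two coordinates with absolute row sums at most $\gamma'$. No two rotations are consecutive.

Such a sequence exists because small rotations in coordinate planes generate $SO(n_x)$. There are boundedly many types of cell, so by adding identity steps we may use the same $\ell$ for all.

For $\vartheta<1$ close to $1$, put $\alpha'=\alpha\vartheta^{-2\ell}\le\frac32\alpha$. Let the vectors $\xi_x(\ell)\in\mathbb R^{n_x}$ be jointly Gaussian with standard normal coordinates. The coordinates are independent, except that the two corresponding to the ports of an edge have correlation $\alpha'$. With fresh standard Gaussian vectors $z_x(t)$, define
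$$\xi_x(t)=\vartheta\,\xi_x(t+1)+\sqrt{1-\vartheta^2}\,z_x(t),\qquad X_x(t)=s_tO_t\xi_x(t).$$
In left leaves, multiply $X_x(t)$ by $\sigma$. A cell now contains all layers $X_x(0),\dots,X_x(\ell)$. These variables define $\Sigma_L$ and $\Sigma_R$. Layer $0$ has exactly the covariances of Section A.3, and we keep $T$ in that layer.

**The precision matrices.** Each precision form is the sum of two parts. The first is a form in layer $\ell$, which stays bounded as $\vartheta\to1$ and gives each variable at most one neighbor. The second is, up to the factor $\sigma^{-2}$ in left leaves,
$$\frac1{1-\vartheta^2}\sum_x\sum_{t<\ell}\Big\|\frac{O_t^\top X_x(t)}{s_t}-\vartheta\frac{O_{t+1}^\top X_x(t+1)}{s_{t+1}}\Big\|_2^2.$$
Each summand gives a variable at most two neighbors if its step is a rotation, and one otherwise. So all degrees are at most $3$, and variables in layer $0$ have degree $1$.

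At $\vartheta=1$, each squared norm has off-diagonal absolute row sums at most $\gamma'$ times its diagonal. Hence property 3 holds for $\vartheta$ close to $1$.

For fixed $\vartheta$, all covariance and precision entries are bounded, and they vanish between distinct nonadjacent cells. This gives (A1). The number of cells is $\sum_tr^{H-t}(1+m_0g^t)=O(r^H)$, which gives property 1. Right cells at level $0$ are pairwise nonadjacent, which completes property 4.

**Condition (A2).** The map $\mathcal M$ and the matrix $Y$ are unchanged. As $\vartheta\to1$, the difference $X_x(t)-s_tO_tO^\top X_x(0)$ tends to zero in mean square. For $t\ge1$,
$$\|s_tO_tO^\top\|_\infty\le\max(s_1,1/2)\le\bar s,$$
where $\bar s<1$ is the maximum over cell types. Each entry of $\Sigma_LY\Sigma_R$ involves a bounded number of entries of $Y$. By (15), an entry with at least one index outside layer $0$ is therefore bounded by $\bar s+o(1)$, uniformly in $H$. Fixing $\vartheta$ close enough to $1$ proves (A2) with $\mu=(1-\bar s)/2$.

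### A.5 Condition (A3)

Let $T_R$ consist of all pairs of variables in equal or adjacent right cells. For adjacent cells $x,v$, let $P_{xv}=(\Sigma_R)_{xv}(\Sigma_R)_{vv}^{-1}$ be the regression matrix of $x$ on $v$.

By the Markov property, this regression uses a single coordinate of $\xi_v(\ell)=2\sqrt b\,X_v(\ell)$. The column of $s_tO_t$ corresponding to any port has entries bounded by $1/\sqrt b$. Hence
$$\|P_{xv}\|_\infty\le2\alpha'\le3\alpha<\tfrac1{10}.$$

Extend $P_{xv}$ by zero rows to a matrix $\bar P_{xv}$ with rows indexed by all of $R$. In the coordinates $\xi$, its columns are supported on the chain belonging to the port $\varphi_{xv}$. That chain interacts only with cell $v$. So the nonzero rows of $\Theta_R\bar P_{xv}$ lie in cells $x$ and $v$.

Let $F_v=(\Sigma_R)_{\cdot v}(\Sigma_R)_{vv}^{-1}$. It equals the identity in cell $v$, equals $P_{xv}$ in each neighbor $x$, and vanishes elsewhere. The nonzero rows of $\Theta_RF_v$ lie in cell $v$.

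Given a symmetric $V$ supported on $T_R$, put $\tilde V_{vv'}=V_{vv'}-V_{vv}P_{v'v}^\top-P_{vv'}V_{v'v'}$ for adjacent $v,v'$. Define
$$\mathcal U=\sum_v\Big(F_vV_{vv}F_v^\top-\sum_{x\sim v}\bar P_{xv}V_{vv}\bar P_{xv}^\top\Big)+\sum_{(v,v'):\,v\sim v'}(F_v-\bar P_{v'v})\,\tilde V_{vv'}\,(F_{v'}-\bar P_{vv'})^\top,$$
where the last sum is over ordered pairs. By the preceding remarks, $\mathcal D(V)=\Theta_R\,\mathcal U\,\Theta_R$ is symmetric and supported on $T_R$.

Every term in the block $\mathcal U_{xy}$ corresponds to a path from $x$ to $y$ of length at most $3$. There is at most one such path, because the girth exceeds $6$. The entries of $\mathcal U$ are therefore as follows.

* At distance $0$ or $1$, $\mathcal U_{xy}=V_{xy}$.
* At distance $2$, they are bounded by $(2\cdot0.1\cdot1.2+0.01)|V|_{\max}$, since $|\tilde V|_{\max}\le1.2|V|_{\max}$.
* At distance $3$, they are bounded by $0.012|V|_{\max}$.
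* At larger distances, they vanish.

All bounds off $T_R$ are below $|V|_{\max}/2$. This proves (A3) and completes the proof of Lemma 3.5. ∎
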